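\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}

\title{A Sharp Square-Root-Logarithmic Law for Age versus Maximal Leakage:
In-Order Delivery of Bernoulli Updates, and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A server forwards time-stamped updates to a monitor while an adversary records
when it transmits. For Bernoulli updates, the dump policies of
Sathyavageeswaran et al.\ need an age of information (AoI) of order $1/R$ to
keep the maximal leakage rate below $R$. We determine the smallest AoI, up to a
factor $1+o(1)$ as $R\to0$, over all causal servers that send no dummy packets
and deliver updates in order. The server may randomize, store any number of
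updates and use the arrival statistics. For a rate $\lambda$ Bernoulli source
the answer is $\sqrt{2\ln(1/R)/(\lambda\ln(1/(1-\lambda)))}$. We also find the
growth rate and leading constant for every renewal source whose interarrival
time $G$ satisfies $-\ln\P(G>t)\sim\kappa t^\beta$, which includes sources
without full support. Finally, for Bernoulli sources with out-of-order delivery
allowed, we find an explicit AoI threshold. Below it, the leakage over $n$
slots is linear in $n$. At and above it, the least possible leakage is
$(1+o(1))\ln\ln n$.
\end{abstract}

\section{Introduction}

Encryption hides what a household sensor reports, but not when it reports. A
server placed between the sensor and its monitor can disguise the reporting
times by holding or discarding updates, at the price of older information at
the monitor. We ask how small this price can be when the timing must be kept
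very private. Timeliness is measured by the age of information
(AoI)~\cite{kaul} and privacy by maximal leakage~\cite{issa}.

Sathyavageeswaran, Yates, Sarwate and Mandayam~\cite{source} introduced this
trade-off and compared three servers fed by a rate $\lambda$ Bernoulli source.
The best was Deterministic Accumulate-and-Dump (DAD), adapted
from~\cite{issa}, which releases the freshest update every $\tau$ slots. It has
leakage rate $(\ln2)/\tau$ and AoI $1/\lambda+(\tau+1)/2$. They asked for
optimal policies and for an analysis of other arrival processes. The same
authors later proved~\cite{journal} that, among servers that dump the freshest
update on an independent timer, it is optimal to dither between two adjacent
periods. This is the closest earlier result that we know. Its AoI at leakage
rate $R$ is still of order $1/R$.

Our main result, Theorem~\ref{thm:main}, gives the asymptotically optimal AoI
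over \emph{all} causal in-order servers without dummy packets. This class
contains the servers analyzed in~\cite{source,journal}. For a Bernoulli source
with $0<\lambda<1$, the optimum satisfies
\begin{equation}\label{eq:bern}
\Delta^*(R)\sim\sqrt{\frac{2\ln(1/R)}{\lambda\ln(1/(1-\lambda))}}
\qquad (R\to0).
\end{equation}
The theorem covers all renewal sources with Weibull-type interarrival tails.
The server that attains it deliberately withholds its freshest updates, and
uses them to keep its schedule when the source falls silent.
Theorem~\ref{thm:any} shows, for Bernoulli sources, that the order of delivery
is what makes the AoI diverge. If obsolete updates may be sent, a bounded AoI
is compatible with a \emph{total} leakage of $(1+o(1))\ln\ln n$ over $n$ slots,
and no less.

The constructions use several known ideas. Holding a reserve is the principle
of a playout buffer, and relating its underflow to the maximum of a random walk
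is classical queueing theory. Releasing buffered events on a preset schedule,
and bounding leakage by counting the possible deviations from it, is the
predictive mitigation method of Askarov, Zhang and Myers~\cite{askarov}. The
schedule in Theorem~\ref{thm:any} resembles best-effort uniform updating for
energy harvesting sensors~\cite{wu}, with stored updates in place of energy.
Most of the work here lies in the matching lower bound,
Theorem~\ref{thm:lower}.

\section{System Model and Paper Overview}

We use the slotted system of~\cite{source} with a renewal source. Update $i$
reaches the server at the start of slot $S_i=G_1+\dots+G_i$ and has time-stamp
$S_i-1$. The $G_i$ are independent copies of a positive integer random variable
$G$ with mean $m<\infty$. Update $0$ arrives and is sent in slot $S_0=0$. Let
$N(t)=\max\{i:S_i\le t\}$. Let $X_t$ indicate an arrival and $Y_t$ a
transmission in slot $t$. Logarithms are natural, $h$ is the binary entropy
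function, and $x_+=\max(x,0)$.

Sections~\ref{sec:leak} and~\ref{sec:age} prove leakage and age bounds for
general renewal sources. Section~\ref{sec:trade} derives the trade-offs. Two
elementary lemmas are proved in the Appendix.

\subsection{Information Leakage}

The adversary sees $Y^n=(Y_1,\dots,Y_n)$ but not the time-stamps.

\begin{definition}[Issa et al.~\cite{issa}]
Let $\mathcal X_n$ and $\mathcal Y_n$ be the supports of $X^n$ and $Y^n$. The
maximal leakage over $n$ slots is
\[
\cL_n=\ln\sum_{y^n\in\mathcal Y_n}\max_{x^n\in\mathcal X_n}
P_{Y^n|X^n}(y^n|x^n).
\]
\end{definition}

The leakage rate is $\Lambda=\limsup_n\cL_n/n$. We use the standard
bounds~\cite{issa}
\begin{equation}\label{eq:basic}
I(X^n;Y^n)\le\cL_n\le\ln|\mathcal Y_n|.
\end{equation}

\subsection{Age of Information}

Let $U_t$ be the arrival slot of the freshest update sent in slots $0,\dots,t$,
and put $D_t=t-U_t$. A transmission takes one slot, so the age at the monitor
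in slot $t+1$ is $D_t+2$.

\begin{definition}
The AoI of a server is $\Delta=2+\limsup_n\frac1n\sum_{t<n}\E D_t$.
\end{definition}

For a stationary ergodic age process this is the AoI used in~\cite{source}.

\subsection{Server Policies}

In slot $t$, a \emph{server} sends at most one update that has arrived and has
not been sent before. Its choice is a function of $X^t$ and of private
randomness that is independent of the source. The function may depend on $t$
and on the law of $G$, and storage is unlimited. A server is \emph{in-order} if
every update it sends is fresher than all those it has already sent. It is free
to discard updates. We study
\[
\Delta^*(R)=\inf\{\Delta:\ \text{the server is in-order and }\Lambda\le R\}.
\]

Our in-order server has integer parameters $\tau,B\ge1$ and a real parameter
$\theta\in(0,1/4]$. It is built in two stages.

\begin{itemize}
\item \textbf{Reference queue.} A first-come first-served queue has room for
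$B+1$ updates and discards its oldest update on overflow. At \emph{dump} $i$,
which is slot $i\tau$, it releases its oldest update and sets $z_i=1$. If the
queue is empty, then $z_i=0$ and the dump is a \emph{miss}. Update $0$ counts
as released in slot $0$. The choice $B=0$ would give DAD.

\item \textbf{Guarded Reserve-and-Dump (GRD).} The server simulates the
reference queue and computes bits $\tilde z_i$, starting from $\tilde z_0=0$.
It sets $\tilde z_i=1$ exactly when $z_i=1$ and, in addition, either
$\tilde z_{i-1}=1$ or $(\tilde z_1,\dots,\tilde z_{i-1})$ has at most
$\theta i$ runs of ones. At dump $i$ it sends the update most recently released
by the reference queue in two cases: if $\tilde z_i=1$, or if
$P=\lceil1/\theta\rceil$ divides $i$ and that update is still unsent. At all
other times it is idle.
\end{itemize}

The GRD server is deterministic and in-order.

\section{Maximal Leakage}\label{sec:leak}

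The guard limits the number of possible outputs, whatever the source does.

\begin{lemma}\label{lem:leak}
The GRD server has $\Lambda\le(h(2\theta)+\theta\ln2)/\tau$.
\end{lemma}

\begin{proof}
Let $i=\lfloor n/\tau\rfloor$. The sequence $(\tilde z_0,\dots,\tilde z_i)$ has
at most $1+\theta i$ runs of ones, so it changes value at most $2+2\theta i$
times. Since $2\theta\le1/2$, there are at most $e^{ih(2\theta)+o(i)}$ such
sequences. The output $Y^n$ is determined by this sequence and by at most
$i/P\le\theta i$ further bits. Now apply~\eqref{eq:basic}.
\end{proof}

In the other direction, an in-order server that leaks little must keep a
reserve. Fix integers $T,j\ge1$ and define
\[
\F_t=\sigma(X^t,Y^t),\qquad Q_t=N(t)-N(U_t),\qquad
K_t=Y_{t+1}+\dots+Y_{t+T}.
\]
Thus $Q_t$ counts the received updates that may still be sent in order. It need
not be $\F_t$-measurable, because the server may choose privately which update
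to send.

\begin{lemma}\label{lem:reserve}
Suppose $p=\P(S_j\ge T)>0$. For every in-order server there are
$\F_t$-measurable variables $\delta_t\ge0$ such that
\begin{equation}\label{eq:dom}
\P(Q_t+j\le v\mid\F_t)\le\P(K_t\le v\mid\F_t)+\delta_t\quad\text{for all }v,
\end{equation}
and $\limsup_n\frac1n\sum_{t<n}\E\delta_t\le\sqrt{T\Lambda/(2p)}$.
\end{lemma}

\begin{proof}
Let $E_t$ be the event $N(t+T)-N(t)\le j$. It occurs whenever the $j$
interarrival times following the first arrival after $t$ sum to at least $T$.
Given $X^t$, the pair $(Y^t,Q_t)$ is independent of later arrivals. Hence
$\P(E_t\mid\F_t)\ge p$, and $E_t$ is independent of $Q_t$ given $\F_t$.
In-order delivery gives $K_t\le Q_t+j$ on $E_t$, so
\[
\P(Q_t+j\le v\mid\F_t)=\P(Q_t+j\le v\mid\F_t,E_t)\le\P(K_t\le v\mid\F_t,E_t).
\]
Thus~\eqref{eq:dom} holds when $\delta_t$ is the total variation distance
between the laws of $K_t$ given $\F_t$ and given $(\F_t,E_t)$. For $t<n$,
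Pinsker's inequality and the chain rule give
\[
2p\,\E\delta_t^2\le I(\mathbf 1_{E_t};K_t\mid X^t,Y^t)
\le I(X_{t+1}^{t+T};Y^{n+T}\mid X^t)
=\sum_{u=t+1}^{t+T}I(X_u;Y^{n+T}\mid X^{u-1}).
\]
The sum of the right side over $t<n$ is at most
$T\,I(X^{n+T};Y^{n+T})\le T\cL_{n+T}$. The Cauchy--Schwarz inequality finishes
the proof.
\end{proof}

\section{Age of Information}\label{sec:age}

\subsection{Keeping a Reserve: The Age of the GRD Server}

Assume in this subsection that $\E G^2<\infty$. Summing over the position of
the last arrival gives
$\P(S_{N(t)+1}-t>y)\le\sum_{v\ge y}\P(G>v)$. Hence there is an integrable
positive integer random variable $\xi$ that stochastically dominates
$S_{N(t)+1}-t$ for every $t$. We take it independent of the source. For a
Bernoulli source we can take $\E\xi=1/\lambda$. Define the ruin probability
\[
\psi=\P\bigl(S_l>(B+l)\tau\text{ for some }l\ge1\bigr).
\]

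\begin{theorem}\label{thm:grd}
If $\E G^2<\infty$, $\tau>m$ and $\tau\psi/m<\theta\le1/4$, then the GRD server
has
\[
\Delta\le\E\xi+mB+(\tau+1)/2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the reference queue.} Let $n_i=N(i\tau)-N((i-1)\tau)$. After dump
$i$ the queue holds the $V_i$ most recent updates, where
\[
V_0=0,\qquad V_i=\min\{B,(V_{i-1}+n_i-1)_+\},
\]
and the last released update has index $N(i\tau)-V_i$. Write $D'_t$ for the
analogue of $D_t$ in this queue. If $D'_{i\tau}\ge u\ge1$, then at most $B$
updates arrived in $(i\tau-u,i\tau]$. This has probability at most
$\P(\xi+S_B>u)$. Therefore
\begin{equation}\label{eq:st}
D'_{i\tau}\text{ is stochastically dominated by }\xi+S_B-1 .
\end{equation}
Between dumps $D'_t$ grows by one per slot, so the reference queue satisfies
the claimed age bound.

\emph{Step 2: runs of misses are rare.} Extend $(G_l)$ to an i.i.d.\ sequence
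indexed by $\mathbb Z$ and put
\[
W_l=\sup_{c\ge0}\{G_{l-c}+\dots+G_l-(c+1)\tau\}.
\]
This sequence is stationary and ergodic, and $\P(W_l>B\tau)=\psi$.

Suppose dump $i$ is a miss. Let $i'<i$ be the last dump with $V_{i'}=B$, or
$i'=0$ if there is none. With $c=N(i\tau)-N(i'\tau)$, the recursion gives
\[
0=V_{i-1}+n_i\ge V_{i'}+c-(i-i'-1).
\]
If $i'=0$, then $N(i\tau)<i$. Almost surely this happens only finitely often,
because $\tau>m$. Otherwise $i-i'\ge B+c+1$, and for $l=N(i\tau)+1$ we get
\[
G_{l-c}+\dots+G_l=S_l-S_{N(i'\tau)}>(i-i')\tau\ge(B+c+1)\tau .
\]
So $W_l>B\tau$. The misses that fall in $[S_{l-1},S_l)$ are consecutive dumps,
so at most one run of misses starts there. By the ergodic theorem,
$(z_1,\dots,z_i)$ almost surely has at most $(\tau\psi/m+o(1))i$ runs of zeros.
The same bound then holds for its runs of ones.

\emph{Step 3: the guard costs no age.} Each run of ones of $z$ contains at most
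one run of ones of $\tilde z$. Since $\theta>\tau\psi/m$, almost surely
$\tilde z_i=z_i$ for all large $i$. Also $z_i=1$ infinitely often, so almost
surely $D_t=D'_t$ for all large $t$.

Let $t'$ be the last multiple of $P\tau$ not exceeding $t$. The second sending
rule gives $D_{t'}=D'_{t'}$, so $0\le D_t-D'_t\le D'_{t'}+P\tau$.
By~\eqref{eq:st} these differences are uniformly integrable. Hence
$\E(D_t-D'_t)\to0$.
\end{proof}

\subsection{The Price of a Reserve: The Age of Any In-Order Server}

A server with period $\tau$ needs a reserve of about $T/\tau$ updates to
conceal a silence of $T$ slots. Its age is then about $mT/\tau+\tau/2$, which
is at least $\sqrt{2mT}$. A general server can vary its rate, and can correlate
its hidden reserve with the time of its next transmission. To show that neither
helps, we use the function
\[
\chi(k)=\begin{cases}(k^2-3k+3)/2,&0\le k\le1,\\
(3-k)_+^2/8,&k\ge1.\end{cases}
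\]
It is convex and differentiable, with $(1-k/2)_+\le\chi(k)\le3/2$ and
$-3/2\le\chi'(k)\le0$.

\begin{lemma}\label{lem:chi}
For each $\rho\in(0,3]$ there is $w=w(\rho)\in[0,4]$ such that
\[
w-\frac\rho2\Bigl(w-\frac k2\Bigr)_+^2\ge1+\chi(\rho)-\chi(k)
\qquad\text{for all }k\ge0 .
\]
\end{lemma}

The proof is in the Appendix.

\begin{theorem}\label{thm:lower}
For every renewal source with $m<\infty$ and every $\epsilon\in(0,1)$ there is
$T_0$ with the following property. If $T\ge T_0$ and $j\ge1$ are integers with
$p=\P(S_j\ge T)>0$, then every in-order server with $\Lambda\le p/T^3$ has
\[
\Delta\ge(1-\epsilon)\sqrt{2mT}-mj .
\]
\end{theorem}

\begin{proof}
Asymptotic notation refers to $T\to\infty$ and is uniform in $j$ and in the
server. Set
\[
\ell=\lfloor T^{3/4}\rfloor,\qquad r=\lfloor T/\ell\rfloor-1,\qquad
\tau=\sqrt{2mr\ell}.
\]
Then $\tau\sim\sqrt{2mT}$ and $\tau/\ell\to0$. We may assume $\Delta\le\tau$.

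Block $b\ge0$ consists of slots $b\ell,\dots,(b+1)\ell-1$. Let $\rho_b$ be
$\tau/\ell$ times the number of transmissions in block $b$, and define
\[
k_b=\frac{\rho_{b+1}+\dots+\rho_{b+r}}r,\qquad
a_t=\frac{D_t+mj+\epsilon\tau}\tau .
\]
For $t$ in block $b$, the blocks $b+1,\dots,b+r$ lie in $(t,t+T]$. Hence
$k_b/2\le mK_t/\tau$.

\emph{Step 1: from reserve to age.} Let $H_t\in\F_t$ be the event that
\[
m\bigl(N(t)-N(t-u)\bigr)\le u+\epsilon\tau
\quad\text{for all integers }0\le u\le\min(t,4\tau).
\]
If this fails at $u$, then the $i=\lfloor(u+\epsilon\tau)/m\rfloor$
interarrival times following the first arrival after $t-u$ sum to less than
$u$. For large $T$ we have $im\ge(1+\epsilon/8)u$ and $i\ge\epsilon\tau/(2m)$.
The Chernoff bound for the lower tail of a sum of positive variables gives
$\P(H_t^c)\le(4\tau+1)e^{-c\tau}$, where $c>0$ depends only on $\epsilon$ and
the law of $G$. Put $\eta_t=\delta_t+\mathbf 1_{H_t^c}$. By
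Lemma~\ref{lem:reserve},
\begin{equation}\label{eq:eta}
\limsup_n\frac1n\sum_{t<n}\E\eta_t\le\frac1T+(4\tau+1)e^{-c\tau}=o(1/\tau).
\end{equation}
On $H_t$, the inequalities $a_t\le v\le4$ imply $m(Q_t+j)\le v\tau$. So for $t$
in block $b$, \eqref{eq:dom} gives
\[
\P(a_t\le v\mid\F_t)\le\P(k_b/2\le v\mid\F_t)+\eta_t,\qquad0\le v\le4 .
\]
Let $w\in[0,4]$ be $\F_t$-measurable. Integrate this inequality against
$(w-v)\,dv$ on $[0,w]$, and separately against $dv$ on $[0,1]$. Using
$a_t\ge1-(1-a_t)_+$ and $(1-k/2)_+\le\chi(k)$ in the second case, we obtain
\begin{align}
\E[\tfrac12(w-a_t)_+^2\mid\F_t]
&\le\E[\tfrac12(w-k_b/2)_+^2\mid\F_t]+8\eta_t,\label{eq:quad}\\
\E[a_t\mid\F_t]&\ge\E[1-\chi(k_b)\mid\F_t]-\eta_t.\label{eq:lin}
\end{align}

\emph{Step 2: one cycle.} Fix a block $b$. Call its slot $s$ a \emph{mark} if
$s=b\ell$ or $Y_s=1$. The \emph{cycle} of a mark $s$ runs from $s$ to the slot
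before the next mark, or to the end of the block. Write its length as
$\tau g_s$ and put $\gamma_s=\E[g_s\mid\F_s]$. Call the mark and its cycle
\emph{long} if $\gamma_s\ge1/3$, and \emph{short} otherwise. Sums over $s$
below run over the marks of the block, so $\sum_sg_s=\ell/\tau$.

Within a cycle, $a_{s+i}=a_s+i/\tau$. For a long mark take $w=w(1/\gamma_s)$
from Lemma~\ref{lem:chi}. Then
\[
\sum_{t\in\text{cycle}}a_t\ge\tau g_sw-\sum_{i\ge0}(w-a_s-i/\tau)_+
\ge\tau g_sw-\frac\tau2(w-a_s)_+^2-4 .
\]
By~\eqref{eq:quad}, Lemma~\ref{lem:chi} and $4\le12\gamma_s$,
\begin{equation}\label{eq:long}
\E\Bigl[\sum_{t\in\text{cycle}}a_t\Bigm|\F_s\Bigr]
\ge\tau\gamma_s\,\E[1+\chi(1/\gamma_s)-\chi(k_b)\mid\F_s]
-8\tau\eta_s-12\gamma_s .
\end{equation}
The event that slot $t$ lies in a short cycle belongs to $\F_t$, and on it we
use~\eqref{eq:lin}. Short marks have $\chi(1/\gamma_s)=0$. Summing these bounds
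and~\eqref{eq:long} over the block gives
\begin{align}
\E\sum_{t\in\text{block }b}a_t\ge{}&
\tau\,\E\Bigl[(1-\chi(k_b))\Bigl(\frac\ell\tau
+\sum_{s\text{ long}}(\gamma_s-g_s)\Bigr)\Bigr]
+\tau\,\E\sum_s\gamma_s\chi(1/\gamma_s)\notag\\
&-8\tau\sum_{t\in\text{block }b}\E\eta_t-\frac{12\ell}\tau .\label{eq:block}
\end{align}

\emph{Step 3: one block.} If $s<s'$, then $g_s$ is determined by $\F_{s'}$ on
the event that $s$ and $s'$ are both marks. Hence the variables
$(\gamma_s-g_s)\mathbf 1\{s\text{ is a mark}\}$ are orthogonal. They remain so
when restricted to long marks. With $\omega_b=\E\sum_sg_s^2$, it follows that
\[
\E\Bigl|\sum_s(\gamma_s-g_s)\Bigr|\le\sqrt{\omega_b},\qquad
\E\Bigl|\sum_{s\text{ long}}(\gamma_s-g_s)\Bigr|\le\sqrt{\omega_b}.
\]
Let $y\mapsto c_0-c_1y$ be the tangent to $\chi$ at $\rho_b$, so that
$c_0,c_1\in[0,3/2]$. The block has at most $\ell\rho_b/\tau+1$ marks. Therefore,
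on every sample path,
\[
\sum_s\gamma_s\chi(1/\gamma_s)\ge\sum_s(c_0\gamma_s-c_1)
\ge\frac\ell\tau\chi(\rho_b)-\frac32\Bigl|\sum_s(\gamma_s-g_s)\Bigr|-\frac32 .
\]
Substituting in~\eqref{eq:block} and using $|1-\chi|\le1$, we get
\begin{align}
\frac1\ell\,\E\sum_{t\in\text{block }b}a_t\ge{}&1+\E\chi(\rho_b)-\E\chi(k_b)
\notag\\
&-\frac\tau\ell\Bigl(\frac52\sqrt{\omega_b}+\frac32\Bigr)
-\frac{8\tau}\ell\sum_{t\in\text{block }b}\E\eta_t-\frac{12}\tau .
\label{eq:final}
\end{align}

\emph{Step 4: averaging over blocks.} Average~\eqref{eq:final} over $b<M$ and
let $M\to\infty$. Convexity gives
$\chi(k_b)\le\frac1r\sum_{i=1}^r\chi(\rho_{b+i})$. Hence
$\sum_{b<M}(\chi(\rho_b)-\chi(k_b))\ge-3r/2$, a bound that does not depend on
$M$.

A cycle contributes at least $(\tau g_s)^2/2$ to $\sum_t(D_t+1)$. So the upper
limit of the average of $\omega_b$ is at most
$2\ell\Delta/\tau^2\le2\ell/\tau$. With Cauchy--Schwarz and~\eqref{eq:eta}, the
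second line of~\eqref{eq:final} therefore costs
$O(\sqrt{\tau/\ell})+o(1)=o(1)$. We conclude that
$\Delta+mj+\epsilon\tau\ge(1-o(1))\tau$. Running the argument with $\epsilon/2$
in place of $\epsilon$ proves the theorem.
\end{proof}

\section{Maximal Leakage vs Average AoI}\label{sec:trade}

\subsection{In-Order Delivery}

The two age bounds meet when
\begin{equation}\label{eq:tail}
-\ln\P(G>t)\sim\kappa t^\beta\quad(t\to\infty)\qquad
\text{for some }\kappa,\beta>0 .
\end{equation}
A Bernoulli source has $\beta=1$, $\kappa=\ln(1/(1-\lambda))$ and
$m=1/\lambda$. Condition~\eqref{eq:tail} also allows bursty sources. It allows
a compulsory pause after each update as well, in which case the source does not
have full support.

\begin{lemma}\label{lem:tail}
Assume~\eqref{eq:tail}. Let $J(l,y)=\kappa y^\beta$ if $\beta\le1$, and
$J(l,y)=\kappa y^\beta l^{1-\beta}$ if $\beta>1$. For each $\epsilon\in(0,1)$
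there is $\tau_0$ such that $\P(S_l>y)\le e^{-(1-\epsilon)J(l,y)}$ for all
$l\ge1$ and $y\ge\tau_0l$.
\end{lemma}

This is a standard type of estimate, and the Appendix gives a proof.

\begin{theorem}\label{thm:main}
For every renewal source satisfying~\eqref{eq:tail}, the optimal AoI of
in-order servers satisfies $\Delta^*(R)\sim F(\ln(1/R))$ as $R\to0$, where
\[
F(L)=\begin{cases}
\sqrt{2m}\,(L/\kappa)^{1/(2\beta)},&\beta\le1,\\[1ex]
\dfrac{\beta+1}{2\beta}
\Bigl[2m\Bigl(1-\dfrac1\beta\Bigr)^{\beta-1}\dfrac L\kappa\Bigr]^{1/(\beta+1)},
&\beta>1.\end{cases}
\]
GRD servers attain this asymptotically. In particular, \eqref{eq:bern} holds
for Bernoulli sources with $0<\lambda<1$.
\end{theorem}

\begin{proof}
Define
\[
\tau_L=\begin{cases}\sqrt{2m}\,(L/\kappa)^{1/(2\beta)},&\beta\le1,\\
[2m(1-1/\beta)^{\beta-1}L/\kappa]^{1/(\beta+1)},&\beta>1,\end{cases}
\qquad B_L=\frac{\tau_L}{2m\max(\beta,1)} .
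\]
Then $F(L)=mB_L+\tau_L/2$ and
\begin{equation}\label{eq:inf}
\inf_{l>0}J\bigl(l,(B_L+l)\tau_L\bigr)=L .
\end{equation}
For $\beta\le1$, the infimum is $\kappa(B_L\tau_L)^\beta$. For $\beta>1$, it is
attained at $l=(\beta-1)B_L$ and equals
$\kappa\tau_L^\beta\,\beta B_L(1-1/\beta)^{1-\beta}$. Both expressions equal
$L$. Now let $L=\ln(1/R)$ and fix $\epsilon\in(0,1/2)$.

\emph{Upper bound.} Put $L'=(1+\epsilon)L$, $\tau=\lceil\tau_{L'}\rceil$ and
$B=\lceil B_{L'}\rceil$. The number $J_l=J(l,(B+l)\tau)$ is at least $L'$
by~\eqref{eq:inf}, and it is also at least $\kappa l^{\min(\beta,1)}$. For
small $R$, Lemma~\ref{lem:tail} applied with $\epsilon/8$ gives
\[
\psi\le\sum_{l\ge1}e^{-(1-\epsilon/8)J_l}
\le e^{-(1-\epsilon/4)L'}\sum_{l\ge1}e^{-\epsilon\kappa l^{\min(\beta,1)}/8}
=O(R^{1+\epsilon/2}).
\]
Take $\theta=R^{1+\epsilon/4}$. Since $\tau$ grows only as a power of $L$, we
have $\tau\psi/m<\theta$ for small $R$. Lemma~\ref{lem:leak} then gives
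$\Lambda\le R$, and Theorem~\ref{thm:grd} gives $\Delta\le F(L')+O(1)$.

\emph{Lower bound.} Put $L'=(1-\epsilon)L$ and
$T=\lceil\tau_{L'}^2/(2m)\rceil$. Take $j=1$ if $\beta\le1$, and
$j=\lceil(\beta-1)B_{L'}\rceil$ if $\beta>1$. In both cases $T/j\to\infty$ and
$\kappa T^\beta j^{1-\beta}\sim L'$. Hence
\[
\P(S_j\ge T)\ge\P(G>T/j)^j=e^{-(1+o(1))L'}\ge RT^3
\]
for small $R$. Theorem~\ref{thm:lower} yields
$\Delta^*(R)\ge(1-\epsilon)\tau_{L'}-mj$. Since $\tau_{L'}-mj\sim F(L')$ and
$\tau_{L'}\le2F(L')$, this is at least $(1-2\epsilon-o(1))F(L')$.

As $F$ is a power function, letting $\epsilon\to0$ completes the proof.
\end{proof}

The gain is already large at moderate ages. Take a Bernoulli source with
$\lambda=1/2$, and let $\tau=10$ and $B=3$. Since $\E[1.99^{G-10}]<1$, the
maximal inequality for supermartingales gives
$\psi\le1.99^{-31}<5.5\cdot10^{-10}$. We may thus take $\theta=3\cdot10^{-9}$.
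The GRD server then has $\Delta\le13.5$ and $\Lambda<1.3\cdot10^{-8}$. The DAD
server with AoI $13.5$ has period $22$ and leakage rate $(\ln2)/22>0.03$.

\subsection{Out-of-Order Delivery}

Without the order constraint, the server can send its freshest update and keep
obsolete ones as the reserve. The reserve then costs no age.

\begin{theorem}\label{thm:any}
Consider a Bernoulli source with $0<\lambda<1$ and servers that need not be
in-order. Let $\nu=\lfloor1/\lambda\rfloor$ and
$\Delta_0=1/\lambda+(\nu+1)(1-\lambda\nu/2)$.
\begin{enumerate}
\item[(a)] Every server with $\Delta<\Delta_0$ has $\liminf_n\cL_n/n>0$.
\item[(b)] Every server with $\Delta<\infty$ has $\cL_n\ge\ln\ln n-O(1)$.
\item[(c)] Some deterministic server has $\Delta=\Delta_0$ and
$\cL_n=(1+o(1))\ln\ln n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Z_t=t-S_{N(t)}$, and let $M_n\le N(n)+1$ be the number of transmissions in
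slots $0,\dots,n$. Note that
\begin{equation}\label{eq:d0}
\Delta_0=2+\sum_{u=1}^\nu(1-u\lambda)+\sum_{u\ge1}(1-\lambda)^u .
\end{equation}

(a) Suppose $\cL_n/n\to0$ along a subsequence. Fix an integer $k\ge\nu$. Let
$\sigma_t$ be the last transmission slot not after $t$, and put
$e_t=\min(t-\sigma_t,k)$. Since $U_t\le S_{N(t-e_t)}$,
\[
D_t\ge e_t+\min(Z_{t-e_t},k).
\]
For $u\le\nu$, at most $uM_n$ slots $t<n$ have $e_t<u$. So the average of
$\E e_t$ over $t<n$ is at least $\sum_{u=1}^\nu(1-u\lambda)-o(1)$.

For $2k\le t\le n$, the term $\min(Z_{t-e_t},k)$ is a bounded function of $Y^n$
and the window $X_{t-2k+1}^t$. If these two were independent, its mean would be
$\sum_{u=1}^k(1-\lambda)^u$. The windows split into $2k$ families of disjoint,
hence independent, windows. This gives
\[
\sum_{t=2k}^nI(X_{t-2k+1}^t;Y^n)\le2k\,I(X^n;Y^n)\le2k\cL_n .
\]
By Pinsker's inequality, the average of $\E\min(Z_{t-e_t},k)$ tends to
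$\sum_{u=1}^k(1-\lambda)^u$ along the subsequence. Letting $k\to\infty$ and
using~\eqref{eq:d0} gives $\Delta\ge\Delta_0$.

(b) Choose $c\ge1$ such that $\sum_{t<u}\E(D_t+1)\le cu$ for all $u$. Splitting
the slots at the transmissions and applying Cauchy--Schwarz gives
$\sum_{t<u}(D_t+1)\ge u^2/(2M_u)$. By Markov's inequality,
$\P(M_u>u/(4c))\ge1/2$. The same bound therefore holds conditionally on some
input $x^u$.

Extend this input by zeros to length $n\ge u$. Under the extended input,
$M_n\in(u/(4c),2u]$ with probability at least $1/2$. For an integer $C\ge8c$
and $u=C,C^2,\dots$, these intervals are disjoint. They define disjoint sets of
outputs, and each set contributes at least $1/2$ to $e^{\cL_n}$. Thus
$e^{\cL_n}\ge\frac12\lfloor\log_Cn\rfloor$.

(c) \emph{The server.} Let $f(t)=t/\ln\ln t$. Fix an integer $t_0$ such that
$2\le f(t)\le\lambda t$ and $0<f'(t)<\lambda-1/(\nu+1)$ for $t\ge t_0$. Call a
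slot $t>t_0$ \emph{scheduled} if
$\lfloor\lambda t-f(t)\rfloor>\lfloor\lambda(t-1)-f(t-1)\rfloor$. Scheduled
slots have density $\lambda$, and successive ones are $\nu$ or $\nu+1$ apart.
Define checkpoints by $t_{i+1}=t_i+\lfloor f(t_i)/2\rfloor$.

The server is idle in slots $1,\dots,t_0$ and makes its first test at $t_0$. A
test at $t_i$ is passed if $N(t_i)\ge\lambda t_i-f(t_i)/2$.
\begin{itemize}
\item After a pass, the server sends its freshest unsent update in each
scheduled slot of $(t_i,t_{i+1}]$, and tests again at $t_{i+1}$.
\item After a failure, it is idle through the first checkpoint that is at least
$\exp(\sqrt{t_i})$, and tests again there.
\end{itemize}
After a pass it cannot run out of updates, because the number of scheduled
slots up to $t_{i+1}$ is at most
$\lambda t_{i+1}-f(t_{i+1})\le\lambda t_i-f(t_i)/2\le N(t_i)$.

\emph{Leakage.} The output $Y^n$ is determined by the times of the failed tests
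up to $n$. All but the last of these are at most $(\ln n)^2$, and all but the
last two are at most $(2\ln\ln n)^2$. The number of checkpoints up to $x$ is
$q(x)=O(\ln x\cdot\ln\ln x)$. By~\eqref{eq:basic},
\[
\cL_n\le\ln\bigl(1+q(n)\bigr)+\ln\bigl(1+q((\ln n)^2)\bigr)
+q\bigl((2\ln\ln n)^2\bigr)\ln2\le(1+o(1))\ln\ln n .
\]

\emph{Age.} For large $t$, let $s$ be the last scheduled slot not after $t$. If
the server transmits in slot $s$, then $D_t=t-s+Z_s$. Otherwise a test failed
at a time $u$ with $2e^{\sqrt u}\ge s\ge t/2$. By Hoeffding's inequality, this
has probability at most
\[
\sum_{u\ge(\ln(t/4))^2}\exp\Bigl(-\frac u{2(\ln\ln u)^2}\Bigr)=o(1/t).
\]
Since $D_t\le t$, we get $\E D_t\le t-s+\sum_{u\ge1}(1-\lambda)^u+o(1)$. The
slots with $t-s\ge u$ have density $1-u\lambda$ for $u\le\nu$, and there are
none for $u>\nu$. So $\Delta\le\Delta_0$ by~\eqref{eq:d0}. Parts (a) and (b)
supply the matching lower bounds on $\Delta$ and $\cL_n$.
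\end{proof}

When $1/\lambda$ is an integer, $\Delta_0$ is exactly the AoI of DAD with
$\tau=1/\lambda$. At that age, Theorem~\ref{thm:any} lowers the leakage from
$\lfloor\lambda n\rfloor\ln2$ to $(1+o(1))\ln\ln n$.

\section{Conclusions and Future Work}

For Bernoulli updates, the $1/R$ growth in the age of dump policies can be
avoided. The best in-order servers have an age of order $\sqrt{\ln(1/R)}$. A
periodic schedule with a guarded reserve attains the optimal leading constant,
and it does so for every renewal source satisfying~\eqref{eq:tail}. With
Bernoulli updates and out-of-order delivery, the age can be held at $\Delta_0$
while the leakage grows doubly logarithmically.

These results concern long-run averages, and the servers are tuned to the law
of the source. Theorem~\ref{thm:main} is asymptotic, and $\Delta^*(R)$ at a
fixed $R$ remains unknown. Theorems~\ref{thm:grd} and~\ref{thm:lower} also
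apply to power-law interarrival times with finite variance, but we have not
obtained matching bounds there. Networks of servers are likewise left open.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:chi}}

We have $\chi(k)\ge(3-k)_+^2/8$ for all $k\ge0$. For $\rho\le1$ we also have
$2\rho\chi(\rho)=1-(1-\rho)^3\le1$.

\emph{Case $1/3\le\rho\le1$.} Take $w=1/2+1/\rho$ and put $y=(3-k)_+/2$. Then
$\rho(w-k/2)_+\le\rho y+1-\rho$. By convexity of the square,
\[
\frac\rho2\Bigl(w-\frac k2\Bigr)_+^2\le\frac{\rho y^2+1-\rho}{2\rho}
\le\chi(k)+\frac{1-\rho}{2\rho}.
\]
So the left side in the lemma is at least
$1+1/(2\rho)-\chi(k)\ge1+\chi(\rho)-\chi(k)$.

\emph{Case $\rho<1/3$.} Take $w=7/2$. The left side is at least its value at
$\rho=1/3$. By the first case, that value is at least
$5/2-\chi(k)\ge1+\chi(\rho)-\chi(k)$.

\emph{Case $1<\rho\le3$.} Take $w=1+\chi(\rho)$. Put $v=(3-\rho)/2$,
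$b=2w-1=1+v^2$ and $u=1-k$. We must show that $\rho(b+u)_+^2\le8\chi(k)$.
Expansion verifies the identities
\begin{align*}
\rho(b^2-b+1)&=3-v(1-v)^2(2+v+2v^2),\\
4(b^2-b+1)(1+u+u^2)-3(b+u)^2&=\bigl((2b-1)u+b-2\bigr)^2 .
\end{align*}
Together they give $\rho(b+u)^2\le4(1+u+u^2)$. For $0\le u\le1$, the right side
equals $8\chi(k)$, as required. At $u=0$ we obtain $\sqrt\rho\,b\le2$. For
$u<0$ it follows, since $\rho\ge1$, that $\sqrt\rho\,(b+u)\le2+u=3-k$. Taking
positive parts and squaring completes the proof. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:tail}}

Let $\kappa'=(1-\epsilon/2)\kappa$ and $C=\E[Ge^{\kappa'G^\beta}]$, which is
finite by~\eqref{eq:tail}.

Suppose $\beta>1$. By convexity, $S_l>y$ implies
$\sum_{i\le l}G_i^\beta>y^\beta l^{1-\beta}$. Markov's inequality gives
$\P(S_l>y)\le C^l\exp(-\kappa'y^\beta l^{1-\beta})$. Since
$y^\beta l^{1-\beta}\ge\tau_0^\beta l$, the claim follows once
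$\epsilon\kappa\tau_0^\beta/2\ge\ln C$.

Suppose $\beta\le1$, and put $s=\kappa'y^{\beta-1}$. On $\{G\le y\}$ we have
$sG\le\kappa'G^\beta$. The inequality $e^x\le1+xe^x$ then gives
$\E[e^{sG};G\le y]\le1+sC\le e^{sC}$. Separating the event that some $G_i$
exceeds $y$, we find for $\tau_0\ge1$ that
\[
\P(S_l>y)\le l\,\P(G>y)+e^{-s(y-lC)}
\le y\,\P(G>y)+e^{-\kappa'(1-C/\tau_0)y^\beta}.
\]
By~\eqref{eq:tail}, this is at most $e^{-(1-\epsilon)\kappa y^\beta}$ for all
$y\ge\tau_0$ when $\tau_0$ is large. \hfill$\square$

\end{document}
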